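\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem,tikz}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\ch}{ch}
\DeclareMathOperator{\fa}{fa}
\newcommand{\G}{{\mathcal G}}
\newcommand{\D}{{\mathcal D}}
\newcommand{\K}{{\mathcal K}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\X}[1]{X^{(1)}_{#1}}

\title{Identification Beyond Fixing In Missing Data Models\\ Represented By Directed Acyclic Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graphical methods for data missing not at random usually identify the target law by fixing missingness indicators, that is, by dividing by propensities identified earlier. We show that a set of indicators can be fixed even when neither their propensities nor those of their children are identified. This leads to a sound identification algorithm that runs in polynomial time when each indicator has a bounded number of indicator parents. We use it to prove that, apart from self-censoring and criss-cross edges, every failure of identification requires a certain cycle on at most four indicators, and also such a cycle on at most five indicators that passes through a colluder. Both bounds are optimal. For unrestricted target laws, this gives a necessary and sufficient criterion on all graphs that lack either kind of cycle. Infinitely many of the models we identify admit no differentiable identifying functional, and so lie beyond every method built from marginalization, conditioning and reweighting.
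\end{abstract}

\section{INTRODUCTION}

Data are missing not at random when the chance of recording a value depends on values that may themselves go unrecorded \cite{rubin}. The distribution of the complete data, called the target law, can then be recovered only under restrictions on the missingness process. Directed acyclic graphs (DAGs) are a convenient language for such restrictions \cite{mohan,shpitser}.

Bhattacharya, Nabi, Shpitser and Robins \cite[Proposition 1]{bnsr} proved that the target law of a missing data DAG is identified if every propensity can be reached by a partially ordered schedule of fixing operations. They left open both the search for a schedule and the question of completeness. Nabi et al.\ \cite{nabi20} then showed, through an odds ratio parameterization, that the \emph{full} law is identified exactly when the graph has no self-censoring and no colluders. Guo and Nabi \cite{guo26} recently gave a constructive fixing algorithm for unrestricted target laws. For categorical variables, colluders can also be handled under additional rank conditions \cite{tikka24}. In the other direction, self-censoring and the criss-cross structure each prevent identification of the target law \cite{mohan,nabi23,guo23}, and Karvanen \cite{karvanen} has extended both obstructions to graphs with hidden variables. Between these results lie many graphs that have colluders, contain neither obstruction, and admit no fixing schedule.

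We show that such graphs are identified unless they contain a short cycle of a specific form, which we call a loop. Our main result, Theorem \ref{thm:main}, says that it is enough to exclude loops of length at most four, or alternatively loops of length at most five through a colluder. Neither number can be lowered. The result allows arbitrary state spaces and any number of colluders, and it makes no rank assumption. It rests on a new algorithm that contains the identification step of \cite{guo26}, covers all models identified in \cite{nabi20}, and can be started from any propensities supplied by \cite{bnsr}. We also prove that the gain cannot be obtained by refining those methods. They return rational functions of the observed law, whereas some of our models, one with only three variables, have no differentiable identifying functional at all.

Our argument is related to the known fact that a functional of the solution to an integral equation may be identified when the solution is not \cite{severini,li}. There, identification requires a range condition on the data distribution. Here it follows from the graph alone.

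Sections \ref{sec:prelim} and \ref{sec:model} set up notation and the model. Section \ref{sec:examples} introduces the new arguments through examples. Section \ref{sec:alg} gives the algorithm and our results, and section \ref{sec:conc} concludes. Longer proofs appear in the appendix.

\section{PRELIMINARIES}
\label{sec:prelim}

Let $\D$ be a DAG on $V=\{1,\dots,n\}$, numbered so that $i\to j$ implies $i<j$. We write $\pa(j)$ and $\ch(j)$ for the parents and children of $j$ in $\D$, and $\fa(j)=\pa(j)\cup\{j\}$ for its family. For $F\subseteq V$, let $\ch(F)=\bigcup_{f\in F}\ch(f)$ and $\partial F=\ch(F)\setminus F$. We abbreviate $Y\cup\{k\}$ to $Y+k$ and $Y\setminus\{k\}$ to $Y-k$. A \emph{clique} is a nonempty set of pairwise adjacent vertices. A \emph{trek} is a path with distinct vertices and no segment $\to v\gets$.

\section{MISSING DATA MODELS OF A DAG}
\label{sec:model}

Let $L=(\X1,\dots,\X n,{\bf O})$ consist of $n$ potentially missing variables and a set ${\bf O}$ of fully observed ones. The variable $\X i$ is recorded if and only if its indicator $R_i$ equals $1$. The \emph{full law} is $p(L,{\bf R})$, the \emph{target law} is $p(L)$, and the \emph{observed law} is the law of ${\bf R}$, ${\bf O}$ and the recorded values. A missing data DAG $\G$ has vertices $L\cup{\bf R}$ and no edges from ${\bf R}$ to $L$. As in \cite{tikka24,karvanen}, the observed proxies have no children, so we omit them.

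The model of $\G$ consists of the full laws that factorize according to $\G$ and whose propensities $p(R_j=1\mid \pa_\G(R_j))$ are bounded away from $0$ and $1$. The bound may depend on the law. We call the target law \emph{unrestricted} if $\G$ is complete on $L$. A quantity is \emph{identified} if, for every choice of state spaces, any two laws $p,p'$ in the model with the same observed law give it the same value. Throughout, $p,p'$ denote such a pair, a prime marks a quantity computed from $p'$, and equalities between functions of $L$ hold almost surely.

\subsection{COLLUDERS AND LOOPS}

Let $\D$ be the DAG on $V$ with $i\to j$ whenever $R_i\to R_j$ is in $\G$, and let
\[
A_j=\{i : \X i\to R_j \text{ is in } \G\}.
\]
There is \emph{self-censoring} if $j\in A_j$ for some $j$. An edge $i\to j$ of $\D$ is a \emph{colluder edge} if $i\in A_j$, so that $\G$ contains the colluder $\X i\to R_j\gets R_i$ of \cite{bnsr}. It is \emph{crossed} if in addition $j\in A_i$. A \emph{criss-cross} \cite{nabi23} is a crossed edge for which $\X i$ and $\X j$ are adjacent. For $S\subseteq V$, let $C(S)$ be the set of vertices outside $S$ that receive a colluder edge from $S$.

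Distinct vertices $i,j$ are \emph{linked} if they are adjacent in $\D$, or $i\in A_j$, or $j\in A_i$. A \emph{loop} is a trek in $\D$ with at least three vertices whose endpoints are linked. Its \emph{length} is its number of vertices. It \emph{passes through a colluder} if some edge of the trek is a colluder edge.

\subsection{THE OBSERVED DATA EQUATIONS}

We index a missingness pattern by its set of zeros: for $Z\subseteq V$, let $r^Z_i=0$ if $i\in Z$ and $r^Z_i=1$ otherwise. The \emph{entries} of vertex $j$ are the functions
\[
\theta_j^Z=p\big(R_j=r_j^Z \mid {\bf R}_{\pa(j)}=r^Z_{\pa(j)},\,L\big).
\]
The entry $\theta^Z_j$ depends on $Z$ only through $Z\cap\fa(j)$, and on $L$ only through ${\bf O}$ and the $\X i$ with $i\in A_j$. Since $p(L)=p(L,{\bf R}={\bf 1})/\prod_j\theta_j^\emptyset$, the target law is identified once every $\theta_j^\emptyset$ is. Summing in reverse topological order shows that, for disjoint $S$ and $F$,
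\begin{equation}
\sum_{Z\subseteq F}\ \prod_{j\in F}\theta_j^{S\cup Z}=1.
\label{eq:sum}
\end{equation}

Let $L_{-Z}$ be $L$ without the $\X i$, $i\in Z$. A function of $L_{-Z}$ is called \emph{$Z$-observed}. A vertex $j$ is \emph{visible at $Z$} if $A_j\cap Z=\emptyset$, in which case all its entries are $Z$-observed. Put
\[
\E_Z[\,\cdot\,]=\E[\,\cdot\mid L_{-Z},{\bf R}={\bf 1}],\qquad
w_Z=\prod_{j\in V}\theta_j^Z/\theta_j^\emptyset .
\]
The operator $\E_Z$ involves only complete cases, so it is the same under $p$ and $p'$. The function $\E_Z[w_Z]$ is the density of $p(L_{-Z},{\bf R}=r^Z)$ with respect to $p(L_{-Z},{\bf R}={\bf 1})$. Both measures are observed, and hence
\begin{equation}
\E_Z[w_Z-w'_Z]=0\qquad\text{for all } Z\subseteq V.
\label{eq:obs}
\end{equation}
We use two elementary facts about bounded functions.
\begin{enumerate}[label=(E\arabic*)]
\item If $\E_Z[h]=0$, $g$ is $Z$-observed and $Z\subseteq W$, then $\E_W[gh]=0$.
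\item If $g$ is $Z$-observed, $b>0$ and $\E_Z[gb]=0$, then $g=0$.
\end{enumerate}

\section{EXAMPLES OF IDENTIFIED MODELS}
\label{sec:examples}

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth,thick]
\begin{scope}
\foreach \i in {1,2,3}{
 \node (x\i) at (1.7*\i,1.6) {$X^{(1)}_{\i}$};
 \node (r\i) at (1.7*\i,0) {$R_{\i}$};}
\path[->,blue] (x1) edge (r2) (x2) edge (r3) (x3) edge (r1)
 (r1) edge (r2) (r1) edge[bend right] (r3);
\node at (3.4,-1.1) {(a)};
\end{scope}
\begin{scope}[xshift=6.5cm]
\foreach \i in {1,2,3}{
 \node (x\i) at (1.7*\i,1.6) {$X^{(1)}_{\i}$};
 \node (r\i) at (1.7*\i,0) {$R_{\i}$};}
\path[->,blue] (x1) edge (r2) (x2) edge (r3) (x3) edge (r1)
 (r1) edge (r2) (r2) edge (r3);
\node at (3.4,-1.1) {(b)};
\end{scope}
\end{tikzpicture}
\caption{Two identified models. The target law is unrestricted, and edges among the $X^{(1)}_i$ are not drawn.}
\label{fig:ex}
\end{figure}

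In both graphs of Fig.~\ref{fig:ex}, the entries $\theta_2^\emptyset$ and $\theta_3^\emptyset$ are observed conditional probabilities. The difficulty lies in the odds $o=\theta_1^{\{1\}}/\theta_1^\emptyset$. It is a function of $\X3$, whose indicator is a descendant of $R_1$. Write
\[
a_1=o\,\theta_2^{\{1\}}/\theta_2^\emptyset,\qquad a_0=o\,\theta_2^{\{1,2\}}/\theta_2^\emptyset .
\]
Because of the colluder at $R_2$, these two functions are not identified. Their sum, however, is $o/\theta_2^\emptyset$.

Consider Fig.~\ref{fig:ex}(a). Dividing by the propensity of $R_3$ restricts the data to $R_2=1$, which prevents us from forming this sum. But no division is needed. The ratio $\lambda=\theta_3^{\{1\}}/\theta_3^\emptyset$ is identified from records with $R_2=1$, and $w_{\{1\}}=a_1\lambda$, $w_{\{1,2\}}=a_0\lambda$. Adding the two equations \eqref{eq:obs} gives $\E_{\{1,2\}}[(o-o')\lambda/\theta_2^\emptyset]=0$, so $o=o'$ by (E2). Thus a positive factor may be left in place, provided it is the same for both laws.

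In Fig.~\ref{fig:ex}(b), the corresponding factor $\rho=\theta_3^{\{2\}}/\theta_3^\emptyset$ belongs to a second colluder and is not identified. We now have $w_{\{1\}}=a_1$ and $w_{\{1,2\}}=a_0\rho$. We turn to the pattern $\{2\}$, in which $R_1=1$. It gives $\E_{\{2\}}[\rho-\rho']=0$. Since $a_0'$ does not involve $\X2$, (E1) lets us replace $\rho'$ by $\rho$ in the equation for the pattern $\{1,2\}$. Since $\rho$ does not involve $\X1$, we may also multiply the equation for the pattern $\{1\}$ by $\rho$. We obtain
\[
\E_{\{1,2\}}[(a_0-a_0')\rho]=0,\qquad \E_{\{1,2\}}[(a_1-a_1')\rho]=0 .
\]
The sum is $\E_{\{1,2\}}[(o-o')\rho/\theta_2^\emptyset]=0$, and again $o=o'$. The target law is identified, although we have weighted by a function that the observed law does not determine.

\section{A NEW IDENTIFICATION ALGORITHM}
\label{sec:alg}

\subsection{FIXING WITH UNIDENTIFIED PROPENSITIES}

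A \emph{monomial} is a formal product of rational powers of the entries $\theta_j^Z$, $Z\subseteq\fa(j)$. The algorithm maintains a set $\K$ of identified monomials, closed under products and rational powers.

Let $S$ and $F$ be disjoint subsets of $V$, and let $W=S\cup F$. Borrowing a term from proximal inference \cite{miao}, we call $f\in F$ a \emph{bridge} if
\begin{enumerate}[label=(B\arabic*)]
\item $\theta_f^\emptyset\in\K$;
\item every $j\in\ch(f)$ satisfies $j\notin W$ and $\pa(j)\cap W=\{f\}$;
\item $f\notin A_u$ for every $u\in (W\cup\ch(W))\setminus\ch(f)$.
\end{enumerate}
We say that $F$ \emph{shields} $S$ if every $j\in\partial F$ satisfies both of the following.
\begin{enumerate}[label=(S\arabic*)]
\item Either $A_j\cap W=\emptyset$, or $A_j\cap W=\pa(j)\cap F$ and this set has one element.
\item Either $j$ is a child of a bridge, or $\theta_j^{S\cup Z}\in\K$ for all $Z\subseteq F$.
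\end{enumerate}
In words, (S2) lets us use the same boundary factors for $p$ and $p'$, and (S1) lets us bring these factors to a common value across patterns. In both examples of section \ref{sec:examples}, $\{2\}$ shields $\{1\}$. Define
\[
m_{S,F}=\frac{\prod_{j\notin F}\theta_j^S}{\prod_{j\in V}\theta_j^\emptyset},
\qquad
b_{S,F}=\prod_{j\in\partial F}\frac{\theta_j^{W}}{\theta_j^S}.
\]
Relative to the complete cases, $m_{S,F}$ is the density of the pattern $S$ after the indicators in $F$ are fixed to $1$.

\begin{lemma}
\label{lem:shield}
If $F$ shields $S$, then $\E_{W}[(m_{S,F}-m'_{S,F})\,b_{S,F}]=0$.
\end{lemma}

The factor $b_{S,F}$ need not be identified. What matters is that the same positive function multiplies both terms.

\subsection{THE ALGORITHM}

We enlarge $\K$ by three rules. In the first two, $k\in V$ and $Y\subseteq\pa(k)$.

\begin{description}
\item[Rule 1.] If $\theta_k^Y$ or $\theta_k^{Y+k}/\theta_k^Y$ is in $\K$, add $\theta_k^Y$ and $\theta_k^{Y+k}$.
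\item[Rule 2.] Let $F$ shield both $Y$ and $Y+k$, and put $W=(Y+k)\cup F$. Suppose that every $j\in\ch(k)\setminus F$ is visible at $W$ and has $\theta_j^Y,\theta_j^{Y+k}\in\K$. If $k$ is visible at $W$, add $\theta_k^{Y+k}/\theta_k^Y$.
\item[Rule 3.] Let $F$ shield $S$. If $m_{S,F}$ is an element of $\K$ times a monomial in the entries of vertices visible at $S\cup F$, add $m_{S,F}$.
\end{description}

The algorithm starts from the set $\K$ generated by any entries already known to be identified, possibly none. It tries Rules 1 and 2 for all $k$ and $Y$, and Rule 3 for all nonempty sets $S$ contained in a family, with $F=C(S)$. It repeats until $\K$ stops growing, and it \emph{succeeds} if $\theta_j^\emptyset\in\K$ for all $j$.

\begin{prop}
\label{prop:alg}
Let $\G$ be a missing data DAG, and let $d=\max_j|\pa(j)|$ be the largest number of indicator parents of an indicator.
\begin{enumerate}[label=(\roman*)]
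\item Every monomial added by Rules 1--3 is identified. In particular, the target law is identified if the algorithm succeeds.
\item The algorithm, including the search for $F$ in Rule 2, can be run in time polynomial in $n2^d$.
\item Every application of the identification criterion of Guo and Nabi \cite[eq.~(10)]{guo26}, read as a d-separation, is reproduced by Rules 1 and 2 without the use of bridges.
\end{enumerate}
\end{prop}

Some fixing schedules of \cite{bnsr} exploit independences in the target law, which our rules do not use. The propensities obtained from those schedules may be placed in the initial set $\K$, so that nothing identified in \cite{bnsr} is lost.

\subsection{GRAPHS WITHOUT SHORT LOOPS}

We can now state our main result.

\begin{thm}
\label{thm:main}
Let $\G$ be a missing data DAG with no self-censoring and no crossed edge. Suppose that at least one of the following holds:
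\begin{enumerate}[label=(\alph*)]
\item there is no loop of length at most $4$;
\item no loop of length at most $5$ passes through a colluder.
\end{enumerate}
Then the algorithm succeeds when started with no known entries, and the target law is identified.
\end{thm}

Condition (b) holds vacuously in the colluder-free graphs of \cite{nabi20}, and it allows the graph to be arbitrarily dense away from its colluders. Condition (a) allows each indicator to depend on many missing variables. For instance, if the indicators form a chain $R_1\to\dots\to R_n$, it holds unless there is an edge $\X i\to R_j$ with $|i-j|\in\{2,3\}$.

\begin{cor}
\label{cor:iff}
Let $\G$ satisfy (a) or (b), and let the target law be unrestricted. Then the target law is identified if and only if $\G$ has no self-censoring and no criss-cross. The algorithm is complete on this class.
\end{cor}
\begin{proof}
Every crossed edge is now a criss-cross, so sufficiency is Theorem \ref{thm:main}. Necessity is known \cite{mohan,nabi23}. Appendix B records constructions that satisfy our positivity assumption.
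\end{proof}

The next result shows that both lengths in Theorem \ref{thm:main} are optimal.

\begin{prop}
\label{prop:sharp}
There are two missing data DAGs, with no self-censoring and no crossed edge, whose target laws are not identified. In the first, every loop has length at least $4$. In the second, every loop through a colluder has length at least $5$. In both, $\D$ is a tree, and identification fails among strictly positive laws on finite state spaces.
\end{prop}

Finally, we show that Theorem \ref{thm:main} cannot be proved by the usual operations on kernels.

\begin{prop}
\label{prop:smooth}
Suppose that the target law is unrestricted and that, after relabeling, $\D$ contains a path $1\to2\to\dots\to q$ of colluder edges with $q\in A_1$. Let every variable in $L$ take values in $\{-1,1\}$, and let $P_0$ be the observed law of the uniform full law. Then no function of the observed law that is differentiable at $P_0$ equals $\E[\X q]$ throughout the model.
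\end{prop}

The functionals produced by fixing schedules \cite{bnsr}, intervention trees \cite{guo26}, the odds ratio parameterization \cite{nabi20} and do-search \cite{tikka21} are formed from observed probabilities by finitely many sums, products and quotients. Such an expression is differentiable wherever it is defined. Hence none of these methods identifies the target law in a graph covered by Proposition \ref{prop:smooth}.

Now take the chain $R_1\to\dots\to R_n$, with edges $\X i\to R_{i+1}$ for $i<n$ and $\X n\to R_1$, and an unrestricted target law. Its only loop has length $n$, so Theorem \ref{thm:main} identifies it for every $n\ge5$. The case $n=3$ is Fig.~\ref{fig:ex}(b). Proposition \ref{prop:smooth} applies to all of these graphs, so the improvement is strict on an infinite family.

\section{DISCUSSION AND CONCLUSION}
\label{sec:conc}

We have shown that indicators can be fixed up to an unknown positive factor, and that this is often enough to identify the target law. The resulting algorithm is sound for every missing data DAG and efficient when indicators have few indicator parents. It shows that any obstruction other than self-censoring or a crossed edge must involve a short loop, and we have determined the critical lengths exactly.

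We do not claim completeness for graphs that violate both (a) and (b). When the target law is restricted, a graph with a crossed edge may still be identified, as examples in \cite{bnsr} show. Our arguments also use the assumption that every pattern has positive probability. For estimation, Proposition \ref{prop:alg} says that, when the algorithm succeeds, any law in the model that reproduces the observed law has the correct target law. Proposition \ref{prop:smooth} suggests that inference near independence will need nonstandard tools, which we leave to future work.

\section{APPENDIX}

\subsection*{A. Proofs}

\begin{proof}[Proof of Lemma \ref{lem:shield}]
We first make the boundary factors of $p'$ agree with those of $p$. We then bring them to a common value across patterns, and sum. For $Z\subseteq F$, put
\[
a_Z=m_{S,F}\prod_{j\in F}\theta_j^{S\cup Z},\qquad
b_Z=\prod_{j\in\partial F}\theta_j^{S\cup Z}/\theta_j^S .
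\]
If $j\notin F\cup\partial F$, then $\theta_j^{S\cup Z}=\theta_j^S$. Hence $w_{S\cup Z}=a_Zb_Z$. Also $b_F=b_{S,F}$, and $\sum_Za_Z=m_{S,F}$ by \eqref{eq:sum}. The same identities hold for $p'$.

For a bridge $f$, let $\rho_f=\prod_{j\in\ch(f)}\theta_j^{\{f\}}/\theta_j^\emptyset$. Then $w_{\{f\}}=\rho_f\,(1-\theta_f^\emptyset)/\theta_f^\emptyset$. The positive factor $(1-\theta_f^\emptyset)/\theta_f^\emptyset$ is identified by (B1), and it is $\{f\}$-observed by (B3) with $u=f$. So \eqref{eq:obs} gives
\begin{equation}
\E_{\{f\}}[\rho_f-\rho_f']=0 .
\label{eq:bridge}
\end{equation}

Fix $Z\subseteq F$, and let $B$ be the set of bridges in $Z$. By (B2), distinct bridges have disjoint sets of children, and a child $j$ of a bridge $f$ has $\theta_j^{S\cup Z}=\theta_j^{Z\cap\{f\}}$. Therefore $b_Z=\kappa_Z\prod_{f\in B}\rho_f$, where $\kappa_Z$ collects the factors of those $j\in\partial F$ that are not children of any bridge. By (S2), $\kappa_Z=\kappa'_Z$. Telescoping gives
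\[
a'_Z(b_Z-b'_Z)=\sum_{f\in B}(\rho_f-\rho'_f)\,
\Big[a'_Z\,\kappa_Z\prod_{g\in B,\,g<f}\rho'_g\prod_{g\in B,\,g>f}\rho_g\Big].
\]
After cancellation, $a'_Z$ involves only entries of vertices in $W\cup\ch(S)$, and this set is disjoint from $\ch(f)$ by (B2). So the bracket involves only vertices in $(W\cup\ch(W))\setminus\ch(f)$, and by (B3) it is $\{f\}$-observed. As $f\in Z$, \eqref{eq:bridge} and (E1) give $\E_{S\cup Z}[a'_Z(b_Z-b'_Z)]=0$. Subtracting this from \eqref{eq:obs} yields
\begin{equation}
\E_{S\cup Z}[(a_Z-a'_Z)\,b_Z]=0 .
\label{eq:common}
\end{equation}

Next, $b_F/b_Z=\prod_{j\in\partial F}\theta_j^W/\theta_j^{S\cup Z}$. The factor of $j$ equals $1$ unless $j$ has a parent in $F\setminus Z$. In that case (S1) gives $A_j\cap W\subseteq F\setminus Z$, so $j$ is visible at $S\cup Z$. Thus $b_F/b_Z$ is $(S\cup Z)$-observed, and (E1) turns \eqref{eq:common} into $\E_W[(a_Z-a'_Z)b_F]=0$. Summing over $Z\subseteq F$ proves the lemma.
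\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:alg}]
(i) Rule 1 is sound because $\theta_k^Y+\theta_k^{Y+k}=1$.

For Rule 2, write $m=m_{Y,F}$, $b=b_{Y,F}$ and $o=\theta_k^{Y+k}/\theta_k^Y$. Then $m_{Y+k,F}=o\lambda m$, where $\lambda=\prod_{j\in\ch(k)\setminus F}\theta_j^{Y+k}/\theta_j^Y$ is identified and $W$-observed. The ratio $b_{Y+k,F}/b$ involves at most $k$ and its children outside $F$, so it is $W$-observed, as are $o$ and $o'$. Lemma \ref{lem:shield} for $Y$ gives $\E_W[mb]=\E_W[m'b]$, a positive function. For $Y+k$ it gives $o\,\E_W[mb]=o'\,\E_W[m'b]$, after cancelling $\lambda b_{Y+k,F}/b$. Hence $o=o'$.

For Rule 3, write $m_{S,F}=\kappa\nu$, where $\kappa\in\K$ and $\nu,\nu'$ are $(S\cup F)$-observed. Lemma \ref{lem:shield} gives $\E_{S\cup F}[(\nu-\nu')\kappa\, b_{S,F}]=0$, and so $\nu=\nu'$ by (E2).

(ii) There are at most $N=n2^{d+1}$ entries. We represent monomials by their exponent vectors. Then $\K$ is a subspace of $\mathbb Q^N$ spanned by vectors with coordinates in $\{0,\pm1\}$, and it grows at most $N$ times. There are $O(N)$ choices of $(k,Y)$ and of $S$. Once $F$ is given, each rule is checked by polynomially many rank computations.

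It remains to find $F$ in Rule 2. Start with $F=\emptyset$. Call $j\notin F$ \emph{offending} if it is a child of $k$ that fails the requirement in Rule 2, or if it lies in $\partial F$ and fails (S1) or (S2) for $S=Y$ or $S=Y+k$. Add offending vertices to $F$, one at a time, until there are none, and then test whether $k$ is visible. Only proper descendants of $k$ are added, so $F$ stays disjoint from $Y+k$.

Suppose that Rule 2 applies with some set $F^*$. We claim that if $F\subseteq F^*$, then no $j\notin F^*$ is offending for $F$. The requirement on children of $k$ only weakens when the set shrinks. Let $j\in\partial F$, so that also $j\in\partial F^*$. If $A_j$ meets $S\cup F$, then by (S1) for $F^*$, the sets $A_j\cap(S\cup F)$ and $\pa(j)\cap F$ are nonempty subsets of the same singleton. So (S1) holds for $F$. If $j$ is a child of a bridge $f$ of $F^*$, then $f$ is its only parent in $F^*$. Hence $f\in F$, and (B1)--(B3) persist for the smaller set. Otherwise the entries required in (S2) for $F$ are among those required for $F^*$. This proves the claim. The search therefore ends with $F\subseteq F^*$, and $k$ is visible at $(Y+k)\cup F$.

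(iii) In our notation, the criterion of \cite{guo26} is the following. Let $T$ be a set of proper descendants of $k$. Suppose that the propensity of each $j\in T$ has been identified whenever the indicators in some set $Q_j\subseteq\pa(j)$ equal $1$. Let $Q=A_k\cup\bigcup_{j\in T}(A_j\cup Q_j)$. The criterion requires that $k\notin Q$, and that $R_k$ be d-separated from ${\bf R}_{Q\setminus\pa(k)}$ given its parents once the edges into ${\bf R}_T$ are deleted. It concludes that $\theta_k^Y$ is identified for all $Y\subseteq\pa(k)\setminus Q$.

Let $F$ consist of the vertices other than $k$ that are reached from $k$ by directed paths avoiding $T$. The d-separation forces $W=(Y+k)\cup F$ to be disjoint from $Q$. Every vertex of $\partial F$ or of $\ch(k)\setminus F$ lies in $T$. Such a vertex $j$ is visible at $W$, and by induction $\theta_j^Z\in\K$ for all $Z\subseteq W$. So Rule 2 applies, followed by Rule 1.
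\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} under (a)]
By (a), the endpoints of a trek with three or four vertices are not linked. We show by downward induction on $k$ that $\theta_k^Y$ enters $\K$ whenever $Y=\emptyset$, or $Y=\{i\}$ for an edge $i\to k$ that is not a colluder edge. We apply Rule 2 with $F=C(\{k\})$ and $W=(Y+k)\cup F$. When $Y=\emptyset$, all mentions of $i$ below are to be dropped.

The vertex $k$ is visible at $W$. Indeed, $i\notin A_k$ by the choice of $i$, there is no self-censoring, and $F\cap A_k=\emptyset$ because no edge is crossed.

Let $j\in\ch(k)\setminus F$, so that $k\notin A_j$. The treks $i\to k\to j$ and $f\gets k\to j$, for $f\in F$, show that $j$ is linked to no vertex of $Y\cup F$. So $j$ is visible at $W$. Moreover $\theta_j^Y=\theta_j^\emptyset$ and $\theta_j^{Y+k}=\theta_j^{\{k\}}$, and both are in $\K$ by induction.

We now show that every $f\in F$ is a bridge. Condition (B1) holds by induction. Let $j\in\ch(f)$. The trek $k\to f\to j$ shows that $j$ is not linked to $k$, so $j\notin F$. By acyclicity, $j\notin W$. The treks $i\to k\to f\to j$ and $g\gets k\to f\to j$, for $g\in F-f$, then show that $j$ is linked to no vertex of $W-f$. This gives (B2), and also (S1) for $j$.

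For (B3), let $u\in(W\cup\ch(W))\setminus\ch(f)$. If $u$ is $f$ or $k$, then $f\notin A_u$ because there is no self-censoring and no crossed edge. Any other $u$ is joined to $f$ by one of the treks
\[
u=i\to k\to f,\qquad u\gets i\to k\to f,\qquad u\gets k\to f,\qquad u\gets g\gets k\to f,
\]
where $g\in F-f$. So $u$ is not linked to $f$.

Hence $F$ shields $Y+k$. The same verification shows that it shields $Y$. Rules 2 and 1 complete the induction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} under (b)]
The plan is to remove the colluder edges by Lemma \ref{lem:shield}, and to treat the remaining graph by an expansion in odds ratio interactions, as in \cite{chen,nabi20}.

Let $\D^\circ$ be $\D$ without its colluder edges, and let $\fa^\circ(j)$ be the family of $j$ in $\D^\circ$. We argue by downward induction on $k$. Assume that $\theta_j^\emptyset\in\K$ for all $j>k$. Let $\mathcal S$ be the set of cliques of $\D^\circ$ contained in $\{k,\dots,n\}$. Each clique lies in the family of its largest vertex, so the algorithm tries Rule 3 on it.

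\emph{Step 1: for $S\in\mathcal S$, the set $F=C(S)$ shields $S$, and all its elements are bridges.}
Put $W=S\cup F$. Let $f\in F$, and let $y\to f$ be a colluder edge with $y\in S$. Since $f>y\ge k$, (B1) holds.

Suppose that $u\notin\{f,y\}$ is reached from $S$ by a directed path that avoids $f$ and has at most $\ell$ edges, where $0\le\ell\le2$. Start this path at its last vertex $y_1$ in $S$. Prepend $f\gets y$ and, if $y_1\ne y$, the edge between $y$ and $y_1$. The result has distinct vertices. Neither $y$ nor $y_1$ is a collider on it, since each is an endpoint or has an outgoing edge on the path. So it is a trek from $f$ to $u$ that contains a colluder edge and has between $3$ and $\ell+3$ vertices. By (b), $u$ is not linked to $f$.

For $u\in W\setminus\{f,y\}$ we may take $\ell\le1$ and a trek inside $W$. Thus $y$ is the only vertex of $W$ linked to $f$, and in particular $\ch(f)\cap W=\emptyset$. Let $j\in\ch(f)$. Prepending $j\gets f$ to these treks, and to the edge $f\gets y$, gives treks with three to five vertices through a colluder edge. So $j$ is linked to no vertex of $W-f$, which gives (B2) and (S1).

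Finally, every $u\in(W\cup\ch(W))\setminus\ch(f)$ other than $f$ and $y$ is reached with $\ell\le2$, so $f\notin A_u$. For $u=f$ and $u=y$, the same follows from the absence of self-censoring and of crossed edges. This gives (B3), and hence (S2).

\emph{Step 2: the interactions on cliques are identified.}
For $T\subseteq\fa^\circ(j)$, define the monomial
\[
I_j(T)=\prod_{U\subseteq T}\big(\theta_j^{U}\big)^{(-1)^{|T\setminus U|}},
\qquad\text{so that}\qquad
\theta_j^T=\prod_{U\subseteq T}I_j(U)
\]
by M\"obius inversion. For $T\neq\emptyset$, let $I(T)$ be the product of $I_j(T)$ over all $j$ with $T\subseteq\fa^\circ(j)$. We show by induction on $|S|$ that $I(S)$ enters $\K$ for all $S\in\mathcal S$.

Let $F=C(S)$. If $j\notin F$, no colluder edge goes from $S$ to $j$, so $S\cap\fa(j)=S\cap\fa^\circ(j)$. If $j\in F$, then by Step 1 the only edge from $S$ to $j$ is a colluder edge, so $S\cap\fa^\circ(j)=\emptyset$. Therefore
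\begin{equation}
m_{S,F}\prod_{f\in F}\theta_f^\emptyset
=\prod_{j\in V}\frac{\theta_j^{S\cap\fa^\circ(j)}}{\theta_j^\emptyset}
=\prod_{\emptyset\ne T\subseteq S}I(T).
\label{eq:mobius}
\end{equation}
The entries $\theta_f^\emptyset$ and the factors with $T\ne S$ are already in $\K$.

Consider a vertex $j$ occurring in $I(S)$, so that $S\subseteq\fa^\circ(j)$. Each element of $S$ is $j$ itself or a parent of $j$ in $\D^\circ$. Hence $A_j\cap S=\emptyset$. Since $j\in S\cup\ch(S)$, (B2) shows that $j$ is not a child of any $f\in F$, and (B3) then gives $A_j\cap F=\emptyset$. So $j$ is visible at $S\cup F$. Rule 3 adds $m_{S,F}$, and \eqref{eq:mobius} gives $I(S)\in\K$.

\emph{Step 3: the entries on cliques are identified.}
We show by downward induction on $j\ge k$ that $\theta_j^S$ and $\theta_j^{S-j}$ enter $\K$ for every $S\in\mathcal S$ with largest vertex $j$.

Let $j\in T\subseteq S$. Apart from $I_j(T)$, the factors of $I(T)$ are the $I_l(T)$ for common children $l$ of $T$ in $\D^\circ$. For such an $l$ and any $U\subseteq T$, the set $U+l$ is in $\mathcal S$ and has largest vertex $l>j$. So $\theta_l^U\in\K$ by induction. Thus $I_l(T)\in\K$, and Step 2 gives $I_j(T)\in\K$. It follows that
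\[
\theta_j^S/\theta_j^{S-j}=\prod_{j\in T\subseteq S}I_j(T)\in\K,
\]
and Rule 1 adds both entries. Taking $S=\{k\}$ gives $\theta_k^\emptyset\in\K$, which completes the induction on $k$.
\end{proof}

In the rest of the appendix we write $z_j=1-r_j$ and $s_j=1-2z_j$, so that $s_jz_j=-z_j$. For $|c|<1$, the expression $(1+cs_j)/2$ is a strictly positive distribution for $R_j$.

\begin{proof}[Proof of Proposition \ref{prop:smooth}]
Represent a full law by its density $h$ with respect to the uniform law. Both the observed law $\mathcal O(h)$ and the mean $\psi(h)$ of $\X q$ are linear in $h$. Suppose that $\Phi$ is differentiable at $P_0=\mathcal O(1)$, and that $\Phi(\mathcal O(h))=\psi(h)$ on the model. Define the linear functional
\[
\Lambda(h)=D\Phi(P_0)\,\mathcal O(h)-\psi(h).
\]
If $h_0+th_1$ is in the model for all small $t$ and $\mathcal O(h_0)=P_0$, then differentiating at $t=0$ gives $\Lambda(h_1)=0$.

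The density $1+tx_qz_1$ is in the model because $q\in A_1$. Hence $\Lambda(x_qz_1)=0$.

For $1\le i<q$ and $c\in(-1,1)^i$, the density
\[
(1+t\,x_1\cdots x_i\,x_q)\prod_{j=1}^{i}(1+c_j\,x_jz_js_{j+1})
\]
is in the model, because the target law is unrestricted and each $j\to j+1$ is a colluder edge. At $t=0$ its observed law is $P_0$. Indeed, every nonconstant term of the product contains some $x_jz_j$, and $x_j$ is averaged out when $z_j=1$. So $\Lambda$ annihilates the coefficient of $t$ for every $c$, and therefore also the coefficient of $tc_1\cdots c_i$. That coefficient is $(-1)^{i-1}x_qz_1\cdots z_is_{i+1}$. Thus
\[
\Lambda(x_qz_1\cdots z_i)=2\Lambda(x_qz_1\cdots z_{i+1})\qquad(1\le i<q).
\]
It follows that $\Lambda(x_qz_1\cdots z_q)=0$. But $\mathcal O(x_qz_1\cdots z_q)=0$, while $\psi(x_qz_1\cdots z_q)=2^{-q}$. This is a contradiction.
\end{proof}

\subsection*{B. Constructions for Corollary \ref{cor:iff} and Proposition \ref{prop:sharp}}

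Each construction specifies full laws $2^{-n}\mu(x)h_t(x,r)$, where $\mu$ is strictly positive and $t\ge0$ is small. The observed law will not depend on $t$, while the target law will. A \emph{sign} is a uniform variable on $\{-1,1\}$. Variables not otherwise specified are independent signs.

\paragraph{The known obstructions.}
If $j\in A_j$, take $h_t=1+tx_jz_j$. For a criss-cross on $i\to j$, take $\mu\propto1+x_ix_j/2$ and
\[
h_t=(1+tx_jz_i)(1+\varphi z_is_j),\qquad \varphi=(t^2-2tx_i)/(1-t^2).
\]
Here $h_t=1$ when $z_i=0$. When $z_i=1$, we average over $x_i$ given $x_j$. As $\E_\mu[\varphi\mid x_j]=-tx_j/(1+tx_j)$, the result is $1+2tx_jz_j$. In both constructions, the term in $t$ is nonzero only when $x_j$ is missing, and then it averages to zero. The target law is $\mu\cdot(1+tx_j/2)$.

\paragraph{Two tools.}
First, let $c_0\to\dots\to c_q$ be a path in $\D$, and let $\alpha=(\alpha_1,\dots,\alpha_q)$ be independent signs. Put
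\[
J=\prod_{i=1}^q\big(1+\tfrac12\alpha_iz_{c_{i-1}}s_{c_i}\big),\qquad
g=-\sum_{i=0}^q(-4)^i\alpha_1\cdots\alpha_i .
\]
We have $\E_\alpha[s_{c_0}\alpha_1\cdots\alpha_iJ]=(-\tfrac12)^iz_{c_0}\cdots z_{c_{i-1}}s_{c_i}$. A telescoping sum then gives
\begin{equation}
\E_\alpha[(1+s_{c_0}g)J]
=1-\sum_{i=0}^q2^iz_{c_0}\cdots z_{c_{i-1}}s_{c_i}
=2^{q+1}z_{c_0}\cdots z_{c_q}.
\label{eq:chain}
\end{equation}

Second, let $\varepsilon$ be a further independent sign, and put $Q=(\varepsilon,\alpha)$ and $\eta=t\varepsilon/(1+t\varepsilon)$. Let $Q_1,Q_2$ be conditionally independent given $Q$, each equal to $Q$ with probability $1/2$ and drawn uniformly otherwise. This channel is invertible, so every function $e$ of $Q$ has a function $\bar e$ with $\E[\bar e(Q_i)\mid Q]=e(Q)$. Let $\gamma_1,\gamma_2$ be signs with $\E[\gamma_1\gamma_2]=1/2$, the pair being independent of everything else. Put $U_i=(Q_i,\gamma_i)$. The law of $(Q,U_1,U_2)$ is strictly positive and does not depend on $t$.

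With $e_1=-\eta$, $e_2=\eta g$ and $e_3=-\eta g-e_1e_2$, define
\[
\varphi_1=\bar e_1(Q_1)+\sqrt t\,\gamma_1,\qquad
\varphi_2=\bar e_2(Q_2)+\frac{2}{\sqrt t}\,\gamma_2\,\bar e_3(Q_2)
\]
for $t>0$, and $\varphi_1=\varphi_2=0$ for $t=0$. Then $\varphi_i$ is a function of $U_i$, and it is $O(\sqrt t)$. Given $Q$, the means of $\varphi_1$, $\varphi_2$ and $\varphi_1\varphi_2$ are $-\eta$, $\eta g$ and $-\eta g$. So for $\sigma_1,\sigma_2\in\{-1,1\}$,
\begin{equation}
(1+t\varepsilon)\,\E[(1+\sigma_1\varphi_1)(1+\sigma_2\varphi_2)\mid Q]
=1+t\varepsilon(1-\sigma_1)(1+\sigma_2g).
\label{eq:moments}
\end{equation}

\paragraph{The first graph of Proposition \ref{prop:sharp}.}
Let the target law be unrestricted. Let $\D$ have edges $1\to2$ and $1\to3\to4\to5$, and let
\[
A_1=\{5\},\qquad A_2=A_3=A_5=\{1\},\qquad A_4=\{2\}.
\]
There is no self-censoring and no crossed edge. The only loops are $1\to3\to4\to5$ and $2\gets1\to3\to4$, both of length $4$.

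Use the tools above with the path $3\to4\to5$. Let $\mu$ be the law under which $\X1=(\alpha_2,U_1,U_2)$, $\X2=\alpha_1$ and $\X5=\varepsilon$, and take
\[
h_t=(1+t\varepsilon z_1)(1+\varphi_1z_1s_2)(1+\varphi_2z_1s_3)\,J .
\]
For small $t$ this law is strictly positive and factorizes according to $\G$. Its target law is $\mu\cdot(1+t\varepsilon/2)$.

If $z_1=0$, then $h_t=h_0$. If $z_1=1$, then $U_1$ and $U_2$ are missing. Averaging over them with \eqref{eq:moments} turns $h_t-h_0$ into $2t\varepsilon z_2(1+s_3g)J$. This vanishes unless $z_2=1$, in which case all of $\alpha$ is missing. By \eqref{eq:chain}, the average over $\alpha$ is $16t\varepsilon z_3z_4z_5$. This in turn vanishes unless $\varepsilon$ is missing, and then it averages to zero. So the observed law does not depend on $t$.

\paragraph{The second graph of Proposition \ref{prop:sharp}.}
Let the target law be unrestricted. Let $\D$ have edges $1\to2$, $1\to3$, $2\to4$ and $2\to5\to6\to7\to8$, and let
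\[
A_1=\{2,4,8\},\quad A_2=\{4,8\},\quad A_3=A_4=\{1\},\quad A_5=\{2\},\quad A_6=A_7=A_8=\{3\}.
\]
There is no self-censoring. The colluder edges are $1\to3$ and $2\to5$, and neither is crossed. The only loop of length less than $5$ is $1\to2\to4$, which passes through no colluder.

Use the tools above with the path $5\to6\to7\to8$ and with $\varepsilon=\X4\X8$, where $\X4$ and $\X8$ are independent signs. Let $\beta_1,\beta_2$ be further independent signs, and set $\X1=(\beta_1,U_1)$, $\X2=(\beta_2,U_2)$ and $\X3=\alpha$. Take
\begin{align*}
h_t={}&\big(1+\tfrac12\beta_2s_1\big)\big(1+t\varepsilon z_1z_2\big)
\big(1+2\beta_1\varphi_1z_1s_3\big)\\
&\times\big(1+\tfrac12\beta_1z_2s_4\big)
\big(1+(\tfrac12-\beta_2)\varphi_2z_2s_5\big)\,J .
\end{align*}
The product of the first two factors, divided by $4$, has the form $\tau\,p(r_1\mid\beta_2,\varepsilon)\,p(r_2\mid r_1,\varepsilon)$, where $\tau=1+t\varepsilon(1-\beta_2/2)/4$. So for small $t$ the law is strictly positive and factorizes according to $\G$. Its target law is $\mu\tau$.

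We check the four values of $(z_1,z_2)$. If $z_1=z_2=0$, then $h_t=h_0$. If $z_1=1$ and $z_2=0$, averaging over the missing $\beta_1$ removes the term in $\varphi_1$. If $z_1=0$ and $z_2=1$, averaging over the missing $\beta_2$ removes the term in $\varphi_2$, because $\E[(1+\beta_2/2)(1/2-\beta_2)]=0$.

If $z_1=z_2=1$, then $\beta_1,\beta_2,U_1,U_2$ are all missing. Since $\E[(1-\beta_2/2)(1/2-\beta_2)]=1$, the average of $h_t$ over $\beta_1$ and $\beta_2$ is
\[
(1+t\varepsilon)(1+s_3s_4\varphi_1)(1+s_5\varphi_2)\,J .
\]
By \eqref{eq:moments}, averaging also over $U_1$ and $U_2$ turns $h_t-h_0$ into $t\varepsilon(1-s_3s_4)(1+s_5g)J$. If $z_4=1$, this averages to zero over the missing $\X4$. If $z_4=0$, it equals $2t\varepsilon z_3(1+s_5g)J$, which vanishes unless $\alpha$ is missing. By \eqref{eq:chain}, its average over $\alpha$ is then $32t\varepsilon z_5z_6z_7z_8$. This vanishes unless $\X8$ is missing, and then it averages to zero. So the observed law does not depend on $t$, which completes the proof of Proposition \ref{prop:sharp}. \qed

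\end{document}
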